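# Sharp analysis of column sampling from low-precision kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression loses no predictive performance when the kernel matrix is replaced by a number $p$ of random columns that is nearly linear in the degrees of freedom $d$ (Bach, 2013). This guarantee assumes exact kernel entries. We determine what becomes of it when entries are rounded to $b$ bits. For a kernel bounded by one and regularization parameter $\lambda$, the required number of columns is, up to logarithmic factors,
$$p\;\asymp\; d+2^{-b}\sqrt d/\lambda .$$
The lower bound holds for every monotone rounding scheme and every algorithm, even one that selects individual entries adaptively after seeing the outputs. It is attained by a Nyström method that uses stochastic rounding and reuses the random numbers. If these numbers are discarded, the second term becomes $4^{-b}/\lambda^2$. Consequently, when eigenvalues decay as $j^{-2\beta}$, one bit per entry gives the optimal rate for targets of smoothness $s>\beta-1/4$, and no fixed precision does for $s<\beta-1/4$. When they decay exponentially, underfitting is unavoidable unless $b$ is polynomial in the sample size.

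## 1. Introduction

Column sampling is a standard way to run kernel methods on $n$ observations in subquadratic time. Bach (2013) showed that about $d\log(n/\lambda)$ random columns preserve the in-sample error of ridge regression on every problem instance. Earlier bounds contained factors $1/\lambda$ or $1/\lambda^2$. Removing them matters, because the best $\lambda$ tends to zero as $n$ grows.

The same paper identifies an obstacle. When the spectrum decays fast, the best $\lambda$ falls below machine precision and the computed predictor underfits. This was attributed to the conditioning of a linear system, which leaves open whether another algorithm, or more columns, could repair it. The question is more pressing with 16-bit or 8-bit formats. In this paper we ask: *how many columns are needed when each kernel entry is only available to $b$ bits?*

Perturbation theory suggests two answers. With deterministic rounding at step $u$, one needs $u\lesssim\lambda$. With stochastic rounding, errors average out and $u\lesssim\lambda\sqrt p$ suffices. Neither is the true limit, which is $u\lesssim\lambda p/\sqrt d$. The reason is that the error of stochastic rounding is a known function of the entry and of a random number. Rounding an *estimate* of the entry with the same random number usually produces almost the same error, which can then be subtracted.

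Our contributions are as follows:

- In Sections 3 and 4.1, we give a column sampling method that reaches this limit on every instance, with an error at most $1+\delta$ times that of exact ridge regression.
- In Section 4.2, we show that no rounding scheme and no algorithm does better. The bounds match in $d$, $\lambda$, $b$ and $\delta$, up to powers of $\log n$.
- In Section 4.3, we derive the best prediction rates attainable from a $b$-bit kernel matrix, for polynomial and exponential eigenvalue decays.

## 2. Kernel regression from rounded entries

### 2.1 Problem set-up

Let $K\in\mathbb R^{n\times n}$ be positive semi-definite with $K_{ii}\le R^2$, and let $V=\{1,\dots,n\}$. We observe $y=z+\varepsilon$, where $z$ is deterministic and $\varepsilon$ is centered with covariance $\sigma^2\mathrm{Id}$. For $L\succeq0$, the estimate $L(L+n\lambda)^{-1}y$ has expected in-sample error
$$\mathrm{risk}(L)=\underbrace{n\lambda^2\|(L+n\lambda)^{-1}z\|^2}_{\text{bias}}+\underbrace{\tfrac{\sigma^2}{n}\operatorname{tr}L^2(L+n\lambda)^{-2}}_{\text{variance}} .$$
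The maximal marginal degrees of freedom of Bach (2013) are
$$d(\lambda)=n\max_i\,[K(K+n\lambda)^{-1}]_{ii}.$$
They satisfy $d(\lambda)\le R^2/\lambda$, and $d(\gamma)\le d(\lambda)\lambda/\gamma$ for $\gamma\le\lambda$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $A_i$ for the $i$-th row of $A$. A scalar added to a matrix stands for a multiple of the identity. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines, and $n\ge C$.

**Rounding schemes.** A *$b$-bit scheme* is a probability distribution on non-decreasing maps $Q$ that take at most $2^b$ values on $[-R^2,R^2]$. An *evaluation* of entry $(i,j)$ draws an independent $Q$ and returns both $Q(K_{ij})$ and $Q$. Reading a column costs $n$ evaluations. Arithmetic on the returned values is exact.

This covers fixed-point and floating-point formats, with deterministic or random rounding. Our algorithm uses *uniform stochastic rounding*,
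$$Q_\tau(x)=-R^2+u\Big\lfloor\frac{x+R^2}{u}+\tau\Big\rfloor,\qquad u=\frac{2R^2}{2^b-1},\tag{1}$$
with $\tau$ uniform on $[0,1)$. The formula makes sense for all real $x$. The numbers $\tau$ are independent of the data, so in practice knowing them amounts to keeping the seed of the generator.

### 2.2 Related work

**Column sampling with exact entries.** The theorem of Bach (2013) gives a factor $1+4\delta$ when $p\ge(32d/\delta+2)\log(nR^2/\delta\lambda)$. El Alaoui and Mahoney (2015) and Musco and Musco (2017) replace the maximum in $d(\lambda)$ by an average, using non-uniform sampling. We use the latter's passage from operator norm to risk. Lower bounds on the number of exact evaluations are due to Cesa-Bianchi et al. (2015) and Fernández et al. (2019).

**Finite precision.** Achlioptas et al. (2001) proposed randomized rounding of kernel matrices and treated the error as independent noise. This corresponds to the second line of Table 1 below. Carson and Daužickaitė (2024) analyze rounding errors in the Nyström method. For very smooth kernels, Belkin (2018) bounds what functions of moderate norm can fit, while Karvonen and Oates (2026) and Scott (2026) study conditioning and working precision. We are not aware of an earlier sharp trade-off between precision and rank that holds for all algorithms.

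**Quantized measurements.** For a vector observed through $m$ quantized linear measurements, consistent reconstruction improves the error from $m^{-1/2}$ to $m^{-1}$ (Goyal et al., 1998; Rangan and Goyal, 2001). Our correction step is the one in binary iterative hard thresholding (Jacques et al., 2013). The square-root recursion that it produces appears in Matsumoto and Mazumdar (2022) and Chen and Yuan (2024). Those results assume a known measurement matrix. Here the measurement vectors are the unknown features themselves, they are arbitrary, and $K$ need not have low rank.

## 3. Approximation from rounded columns

Let $\delta\in(0,1)$ and let $d\ge\max\{1,d(\lambda)\}$ be given. For a large universal constant $C_0$, set
$$\gamma_*=\frac{\delta\lambda}{1400},\qquad d_*=\frac{1400\,d}{\delta},\qquad q=\Big\lceil C_0\Big(d_*+\frac{u\sqrt{d_*}}{\gamma_*}\Big)\log n\Big\rceil .\tag{2}$$
Then $d(\gamma_*)\le d_*$. Columns are read in *batches* of size $q$.

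**Replaying the rounding.** Given an estimate $P$ of $K$, called the pilot, and a new batch $I$, form
$$M_{ij}=P_{ij}+Q_{\tau_{ij}}(K_{ij})-Q_{\tau_{ij}}(P_{ij}),\qquad i\in V,\ j\in I.\tag{3}$$
The difference of the two rounded values has mean $K_{ij}-P_{ij}$ and is supported on two consecutive multiples of $u$. Its variance is $u^2f(1-f)$, where $f$ is the fractional part of $|K_{ij}-P_{ij}|/u$. Hence $N=M-K(V,I)$ has independent centered entries, with
$$|N_{ij}|\le u,\qquad \mathbb E N_{ij}^2\le u\,\min\{|K_{ij}-P_{ij}|,u\}.\tag{4}$$

**Nyström step.** Given a level $\gamma\ge\gamma_*$, let $\widehat W$ be the symmetric part of the square block $M(I,I)$. Compute
$$S\in\arg\min\big\{\|\widehat W(\mathrm{Id}-S)\|:\ 0\preceq S\preceq \mathrm{Id},\ \ S_{jj}\le 2d_*/q\ \text{ for all } j\big\},$$
$$\widehat K_I=MS\,(\widehat W+2q\gamma)^{-1}SM^\top .\tag{5}$$
If $\widehat W+2q\gamma$ is not positive definite, set $\widehat K_I=0$. The matrix $S$ filters the noise in each row of $M$. The bound on its diagonal makes this work however the noise variance is spread along the row.

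**Full algorithm.** Let $T=\lceil\log_2\log_2n\rceil$, $\gamma_0=\max\{u,\gamma_*\}$ and $P=0$. For $\ell=1,\dots,T$:

1. Set $\gamma_\ell=\sqrt{\gamma_{\ell-1}\gamma_*}$. Draw two disjoint batches $I,I'$ uniformly among the unused indices.
2. Compute $\widehat K_I$ and $\widehat K_{I'}$ from (3) and (5), at level $\gamma_\ell$.
3. Take row $i$ of the next pilot from $\widehat K_I$ if $i\notin I$, and from $\widehat K_{I'}$ otherwise.

The output $L$ is the positive part of the last $\widehat K_I-232\,n\gamma_*$.

Pilots are kept in factored form and evaluated only on new columns. A round therefore costs $O(nq^2)$ operations and two semidefinite programs in $q\times q$ matrices.

## 4. Fixed design analysis in finite precision

### 4.1 Predictive performance of rounded columns

**Theorem 1 (Sufficient number of columns).** *Assume uniform stochastic rounding with step $u$. Let $\delta\in(0,1)$ and $d\ge\max\{1,d(\lambda)\}$. If*
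$$n\ \ge\ p\ \ge\ C\Big(\frac d\delta+\frac{u\sqrt d}{\delta^{3/2}\lambda}\Big)\log n\,\log\log n,\tag{6}$$
*then the algorithm reads at most $p$ columns, once each. With probability at least $1-n^{-3}$, it satisfies $\|K-L\|\le\delta n\lambda/3$ and, for all $z$ and $\sigma$,*
$$\mathrm{risk}(L)\le(1+\delta)\,\mathrm{risk}(K).$$

**Proof sketch.** The Nyström step at level $\gamma$ has operator norm error $O(n\gamma)$, and average entry error $O(\gamma\sqrt{d_*})$ in each row outside the batch. By (4), the next batch has average noise variance $O(u\gamma\sqrt{d_*})$. This permits a new level of order $(u\gamma\sqrt{d_*}/q)^{1/2}$. The fixed point is $u\sqrt{d_*}/q$. The full proof is in Appendix A. ∎

**Trading bits for columns.** Each additional bit halves the required number of columns, until the rank needed in exact arithmetic is reached.

**One bit for well-specified problems.** Suppose $z$ comes from a function of RKHS norm at most $B$. Then $\mathrm{risk}(K)\le\lambda B^2/4+\sigma^2d(\lambda)/n$, and the usual choice is $\lambda=\sigma^2d/(nB^2)$. With $b=1$ and fixed $\delta$, condition (6) asks, up to logarithms, for
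$$p\gtrsim d+\frac{R^2B^2}{\sigma^2}\,\frac n{\sqrt d}.$$
If $d$ grows like a power of $n$ below one, a vanishing fraction of the columns suffices, with a single bit per entry.

### 4.2 Lower bounds

We now allow any randomized algorithm that sees $y$, evaluates entries adaptively, and returns any $\hat z\in\mathbb R^n$. Repeated evaluations are allowed. Call the algorithm *$(d,\lambda,\delta)$-accurate* if, for $\varepsilon\sim\mathcal N(0,\mathrm{Id})$, all $z$, and all $K$ with $K_{ii}\le R^2$ and $d(\lambda)\le d$,
$$\tfrac1n\mathbb E\|\hat z-z\|^2\le(1+\delta)\,\mathrm{risk}(K)+n^{-3}\big(1+\tfrac1n\|z\|^2\big).\tag{7}$$
The algorithm of Theorem 1 qualifies, because $\mathrm{risk}(L)\le1+\|z\|^2/n$ for every $L\succeq0$.

**Theorem 2 (Necessary number of evaluations).** *Let $\delta\in(0,1)$ and $C/\delta\le d\le\min\{R^2/\lambda,\ c\,\delta n\}$. For every $b$-bit scheme, a $(d,\lambda,\delta)$-accurate algorithm that makes at most $np$ evaluations must have*
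$$p\ \ge\ \frac{c}{(\log n)^{3/2}}\Big(\frac d\delta+\frac{2^{-b}R^2\sqrt d}{\delta^{3/2}\lambda}\Big).$$

**Proof sketch.** Take $k\asymp d/\delta$ dense random features, each with weight $\mu\asymp\delta\lambda$. All off-diagonal entries then lie in an interval of length about $\mu\sqrt k$. Adding a constant to the kernel moves this interval to a place where it contains a rounding threshold with probability at most about $2^b\mu\sqrt k/R^2$. Only such evaluations carry information, and a typical row needs about $k$ of them. The full proof is in Appendix B. ∎

Both randomization and knowledge of the random numbers are needed to reach this bound.

**Proposition 3 (Simpler rounding rules).** *Let $\delta\in(0,1)$ and $d\ge65$.*

*(a) If the scheme is deterministic and $2^b<R^2/(64\lambda)$, no algorithm is $(d,\lambda,\delta)$-accurate. If all rounding errors are at most $\delta\lambda/1400$, then $C(d/\delta)\log n$ columns suffice.*

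*(b) Suppose rounding follows (1), but the numbers $\tau$ are not revealed. If $u\ge64\lambda$, accuracy requires $c\,nu^2/\lambda^2$ evaluations. For any $u$, $C\big(d/\delta+u^2/(\delta\lambda)^2\big)\log n$ columns suffice.*

*Both sufficiency statements assume that the stated number of columns is at most $n$.*

| Rounding at step $u$ | Columns needed |
|---|---|
| deterministic | $d$ if $u\lesssim\lambda$, impossible otherwise |
| stochastic, random numbers discarded | $d+u^2/\lambda^2$ |
| stochastic, random numbers kept (optimal) | $d+u\sqrt d/\lambda$ |

*Table 1. Worst-case requirements for fixed $\delta$, up to logarithmic factors.*

**Terms in $1/\lambda$.** At any fixed precision, the logarithmic dependence on $\lambda$ of Bach (2013) is lost. A factor $1/\lambda$ must return, while the factor $1/\lambda^2$ can be avoided.

**Scope.** Theorem 2 concerns rounding. It does not cover codes that keep only low-order digits, or thresholds that the algorithm moves adaptively.

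### 4.3 Eigenvalue decay and underfitting

Let $R=\sigma=1$, and fix $s>0$ and $A_0\ge3$. Consider either $\mu_j=j^{-2\beta}$ with $\beta>1/2$ and $s\le2\beta$, or $\mu_j=e^{-\rho j}$ with $\rho>0$. Let $\mathcal C$ be the class of pairs $(K,z)$ with $K_{ii}\le1$ such that, for all $j\ge1$,
$$d(\mu_j)\le A_0\,j,\qquad \text{the bias at }\lambda=\mu_j\text{ is at most }j^{-2s}.\tag{8}$$
These are the behaviors in lines 2 and 4 of Table 1 of Bach (2013), with $d(\lambda)$ in place of the average degrees of freedom and signal decay exponent $2s+1$.

Let $\mathcal R(n,b)$ be the minimax error over $\mathcal C$ under Gaussian noise. The infimum is over all $b$-bit schemes and all algorithms making at most $n^2$ evaluations.

**Corollary 4 (Best rates from $b$ bits).** *With constants depending on $s$, $A_0$ and $\beta$ or $\rho$,*
$$\mathcal R(n,b)\asymp n^{-\frac{2s}{2s+1}}+\begin{cases}(2^bn)^{-\frac{4s}{4\beta+1}}&\text{if }\mu_j=j^{-2\beta},\\[2pt] (b+\log n)^{-2s}&\text{if }\mu_j=e^{-\rho j}.\end{cases}$$
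*In the polynomial case, the second term is determined up to powers of $\log n$.*

The proof is in Appendix C. There are three regimes.

- **Polynomial decay, $s>\beta-1/4$.** One bit gives the optimal rate. This range includes $s=\beta$, the smoothness of the RKHS itself.
- **Polynomial decay, $s<\beta-1/4$.** The optimal rate requires $\big(\frac{4\beta+1}{4s+2}-1+o(1)\big)\log_2n$ bits, and this many suffice.
- **Exponential decay.** The optimal rate requires $b\asymp n^{1/(2s+1)}$. At fixed precision the error decreases only logarithmically in $n$.

Over these classes, the underfitting observed by Bach (2013) thus cannot be cured by a better solver. A user who knows the formula of the kernel may still invert it and change kernels. The corollary concerns methods that only have the matrix.

## 5. Conclusion

The degrees of freedom govern the precision needed by kernel ridge regression as well as its rank. The optimal trade-off is $p\asymp d+u\sqrt d/\lambda$, and uniform stochastic rounding attains it.

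Our results are theoretical and assume white noise. It remains to close the logarithmic gaps and to replace the semidefinite program by a plain spectral filter. It would also be useful to know whether, for smooth kernels and random inputs, the randomness of the data can replace that of the rounding.

## Appendix A. Proof of Theorem 1

### A.1 Concentration tools

**(T1)** (Bach, 2013, Appendix B.1.) Let $\Psi\in\mathbb R^{n\times n}$ have squared row norms at most $D$, with $\Psi^\top\Psi/n\preceq\mathrm{Id}$. For a uniform subset $I$ of size $q$,
$$\mathbb P\big(\lambda_{\max}(\Psi^\top\Psi/n-\Psi_I^\top\Psi_I/q)>1/2\big)\le n\,e^{-q/(8D+4/3)}.$$

**(T2)** (Tropp, 2012, Theorem 1.6.) Let $Z_a$ be independent centered $n_1\times n_2$ matrices of norm at most $U$. Let $v$ bound both $\|\sum\mathbb EZ_aZ_a^\top\|$ and $\|\sum\mathbb EZ_a^\top Z_a\|$. Then
$$\mathbb P\big(\|\textstyle\sum Z_a\|\ge x\big)\le(n_1+n_2)\,e^{-x^2/(2v+2Ux/3)}.$$

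**(T3)** (Chernoff's bound, with Hoeffding, 1963, Theorem 4.) A sum of numbers in $[0,u]$ sampled without replacement, with mean at most $m$, exceeds $2m+ux$ with probability at most $e^{-x}$.

Write $K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{n\times n}$. Let $\Sigma=\Phi^\top\Phi/n$ and $\Sigma_I=\Phi_I^\top\Phi_I/q$. Call a batch $I$ *faithful* if
$$\Sigma_I+\gamma_*\succeq\tfrac12(\Sigma+\gamma_*).$$
The same inequality then holds at all levels $\gamma\ge\gamma_*$. Each batch is marginally uniform. By (T1) with $\Psi=\Phi(\Sigma+\gamma_*)^{-1/2}$ and $D=d_*$, it is faithful with probability at least $1-n^{-6}$.

### A.2 Stability of the Nyström step

Put $\alpha_n=\sqrt{2n/q}$ and $\alpha_d=\sqrt{2d_*/q}$.

**Lemma 5.** *Let $I$ be faithful, $\gamma\ge\gamma_*$ and $t=q\gamma$. Let $M=K(V,I)+N$ with $\|N\|\le t\alpha_n$ and $\|N(I,I)\|\le t$. Then*
$$\|\widehat K_I-K\|\le116\,n\gamma .$$
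*Moreover, every $i$ with $\|N_iS\|\le t\alpha_d$ satisfies*
$$\|(\widehat K_I-K)_i\|\le116\,\gamma\sqrt{nd_*}.$$

**Proof.** Let $F=K(V,I)$, $W=K(I,I)$ and $G=(\widehat W+2t)^{-1}$. Since $\|\widehat W-W\|\le t$,
$$W+t\preceq G^{-1}\preceq W+3t,\qquad\|G\|\le1/t,\qquad\|(W+t)G\|\le3 .$$
Let $\Gamma=\Phi(\Sigma_I+\gamma)^{-1}\Phi^\top$. Faithfulness gives $\|\Gamma\|\le2n$ and $\Gamma_{ii}\le2d_*$.

*The noiseless part.* The matrix $Z=K-FGF^\top$ satisfies
$$0\preceq Z\preceq K-F(W+3t)^{-1}F^\top=3\gamma\,\Phi(\Sigma_I+3\gamma)^{-1}\Phi^\top\preceq3\gamma\Gamma .$$
Thus $\|Z\|\le6n\gamma$ and $\|Z_i\|^2\le\|Z\|Z_{ii}\le36\gamma^2nd_*$.

*The interpolation matrix.* Let $B=F(W+t)^{-1}=q^{-1}\Phi(\Sigma_I+\gamma)^{-1}\Phi_I^\top$. Then $BB^\top\preceq\Gamma/q$, so $\|B\|\le\alpha_n$ and $\|B_i\|\le\alpha_d$. As $FG=B(W+t)G$, we get
$$\|FG\|\le3\alpha_n,\qquad\|(FG)_i\|\le3\alpha_d .$$

*The filter.* The matrix $S^*=W(W+t)^{-1}=\Gamma(I,I)/q$ is feasible in (5), and $\|\widehat W(\mathrm{Id}-S^*)\|\le2t$. The minimizer $S$ does at least as well, so $\|(W+t)(\mathrm{Id}-S)\|\le4t$. Therefore
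$$E:=MS-F=NS-B(W+t)(\mathrm{Id}-S)$$
satisfies $\|E\|\le5t\alpha_n$. It also satisfies $\|E_i\|\le5t\alpha_d$ for the rows in the statement.

Finally,
$$\widehat K_I-K=-Z+E(FG)^\top+(FG)E^\top+EGE^\top .$$
The last three terms have total norm at most $(15+15+25)\,t\alpha_n^2=110\,n\gamma$. Their $i$-th rows have total norm at most $55\,t\alpha_n\alpha_d=110\,\gamma\sqrt{nd_*}$. ∎

### A.3 Induction over rounds

If $C$ in (6) is large enough, the number of columns read is $2Tq\le p/2\le n/2$. By (2),
$$u\sqrt{d_*}\log n\le q\gamma_*/C_0.\tag{9}$$

Let $P$ be the pilot at the start of round $\ell$, and let $e_{ij}=\min\{|P_{ij}-K_{ij}|,u\}$. The induction hypothesis is
$$\sum_{j}e_{ij}\le232\,n\gamma_{\ell-1}\sqrt{d_*}\ \text{ for all }i,\qquad\sum_ie_{ij}\le232\,n\gamma_{\ell-1}\sqrt{d_*}\ \text{ for all unused }j.\tag{10}$$
It holds for $\ell=1$ because $e_{ij}\le u\le\gamma_0$.

Condition on a past that satisfies (10), and let $I$ be either batch of round $\ell$. Each bound below fails with conditional probability at most $n^{-6}$.

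The batch is uniform among at least $n/2$ unused indices. By (T3) and (9), the sums $\sum_{j\in I}e_{ij}$ for all $i$, and $\sum_{i\in I}e_{ij}$ for all unused $j$, are at most $Cq\gamma_{\ell-1}\sqrt{d_*}$.

Now condition also on $I$, and let $t=q\gamma_\ell$. By (4) and (9), the variances of the entries of $N$, summed along any row of $N$ or any column of $N(I,I)$, are at most
$$v=Cuq\gamma_{\ell-1}\sqrt{d_*}\le\frac{Ct^2}{C_0\log n}.$$
Along a full column of $N$ they sum to at most $vn/q$. Also $u\log n\le t/C_0$. For $C_0$ large, (T2) gives
$$\|N(I,I)\|\le t,\qquad\|N\|\le t\alpha_n .$$

The filter $S$ depends on $N$ only through $N(I,I)$. It is therefore independent of $N_i$ for $i\notin I$. Its rows satisfy $\|S_j\|^2\le S_{jj}\le\alpha_d^2$. Apply (T2) to $\sum_jN_{ij}S_j$, with $U=u\alpha_d$ and variance $v\alpha_d^2$. This gives $\|N_iS\|\le t\alpha_d$ for all $i\notin I$.

If $I$ is faithful, Lemma 5 and the Cauchy–Schwarz inequality now show that every row $i\notin I$ of $\widehat K_I-K$ has $\ell_1$-norm at most $116\,n\gamma_\ell\sqrt{d_*}$. Every row of the next pilot is such a row, for one of the two batches. An unused index $j$ lies outside both batches, and both approximations are symmetric. The error in column $j$ of the pilot is thus at most the sum of two such row errors. This proves (10) for $\ell+1$.

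In total $O(nT)$ events were used, so all hold with probability at least $1-n^{-3}$.

### A.4 From the matrix to the prediction error

Since $\gamma_0/\gamma_*\le q\le n$, we have $\gamma_T\le\gamma_*n^{2^{-T}}\le2\gamma_*$. The last approximation is positive semi-definite and satisfies $\|\widehat K_I-K\|\le232\,n\gamma_*$. Hence
$$\|L-K\|\le464\,n\gamma_*\le\delta n\lambda/3 .$$

By Weyl's inequality, each ordered eigenvalue of $L$ is at most that of $K$, so the variance does not increase. For the bias, use
$$(L+n\lambda)^{-1}=\big[\mathrm{Id}+(L+n\lambda)^{-1}(K-L)\big](K+n\lambda)^{-1}.$$
The bias is multiplied by at most $(1+\delta/3)^2\le1+\delta$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 3

### B.1 A random instance

Let $x_1,\dots,x_n$ be independent and uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$, and let $X$ have these rows. For $\kappa\ge0$ and $\mu,m>0$, set
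$$K=\kappa\mathbf 1\mathbf 1^\top+\mu XX^\top,\qquad z=X\theta,\qquad\theta\sim\mathcal N(0,\tfrac mn\mathrm{Id}),\qquad\varepsilon\sim\mathcal N(0,\mathrm{Id}).\tag{11}$$
Each $z_i$ has law $\mathcal N(0,a)$ with $a=km/n$. Define
$$m'=\min\{m,1\},\qquad\Delta=\mu\min\{k,4\sqrt{k\log n}\},$$
and let $\pi$ be the probability that $Q$ is not constant on $[\kappa-\Delta,\kappa+\Delta]$.

We use two standard facts. First, $\mathbb P(|\langle x_i,v\rangle|>x\|v\|)\le2e^{-x^2/2}$ for fixed $v$. Second, an $n\times k$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-cx^2}$. For Gaussian matrices one may take $C=1$ and $c=1/2$ (Vershynin, 2012, Theorem 5.39 and Corollary 5.35).

**Lemma 6.** *There is a universal $c_0>0$ with the following property. If $m\ge1/n$, $a\le c_0m'$ and $\pi p\le c_0k/\log n$, then every algorithm making at most $np$ evaluations on the instance (11) satisfies*
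$$\tfrac1n\mathbb E\|\hat z-z\|^2\ge a\,(1-m'/8).$$

**Proof.** We must show that the gains $g_i=\mathbb E[2\hat z_iz_i-\hat z_i^2]$ average to at most $am'/8$.

*Step 1: most evaluations reveal nothing.* Let $\mathcal E$ be the event that $\mu|\langle x_i,x_j\rangle|\le\Delta$ for all $i\ne j$. Then $\mathbb P(\mathcal E^c)\le n^{-6}$. Diagonal entries equal the known constant $\kappa+\mu k$.

Call an off-diagonal evaluation *informative* if its map $Q$ is not constant on $[\kappa-\Delta,\kappa+\Delta]$. Consider a modified run in which every other off-diagonal evaluation returns $Q(\kappa)$. Its output $\hat z'$ equals $\hat z$ on $\mathcal E$.

Let $J_i$ be the set of $j\neq i$ such that $(i,j)$ or $(j,i)$ receives an informative evaluation in the modified run. Put $r=\lfloor c_1k/\log n\rfloor$, for a small constant $c_1$. The expected number of informative evaluations is at most $\pi np$, and each concerns two rows. So
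$$\frac1n\sum_i\mathbb P(|J_i|>r)\le\frac{2\pi p}{r+1}\le\frac{2c_0}{c_1}.\tag{12}$$

Fix $i$. Let $\mathcal F$ be generated by $(x_j,y_j)_{j\ne i}$, all rounding maps, and the internal randomness of the algorithm. Let $\mathcal D$ be generated by $\mathcal F$, $y_i$, the modified run, and the exact values $\langle x_i,x_j\rangle$ for $j\in J_i$. Then $\hat z_i'$ is $\mathcal D$-measurable.

*Step 2: removing the output $y_i$.* Let $\mathbb P_0$ be the law under which $y_i$ is an independent standard Gaussian and everything else is unchanged. Then
$$d\mathbb P/d\mathbb P_0=\Lambda=\exp(y_iz_i-z_i^2/2),$$
and the two laws are within $\sqrt a$ in total variation.

Let $w=\min\{\Lambda,2\}\mathbf 1_{\mathcal E}$. Since $2\hat z_iz_i-\hat z_i^2\le z_i^2$,
$$g_i\le\mathbb E_0\big[w(2\hat z_i'z_i-\hat z_i'^2)\big]+\mathbb E\big[z_i^2(\mathbf 1_{\Lambda>2}+\mathbf 1_{\mathcal E^c})\big].$$
Markov's inequality for $(\log\Lambda)^2$ gives $\mathbb P(\Lambda>2\mid z_i)\le C(z_i^2+z_i^4)$. The second term is therefore at most $Ca(a+n^{-3})$.

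Conditionally on $\mathcal D$, the first term is at most $\mathbb E_0[wz_i|\mathcal D]^2/\mathbb E_0[w|\mathcal D]$, with $0/0=0$. This ratio is at most
$$4\,\mathbb E_0[z_i|\mathcal D]^2+8\,\mathbb E_0[(1-w)^2|\mathcal D]\ \mathbb E_0[z_i^2|\mathcal D].$$
Indeed, if $\mathbb E_0[w|\mathcal D]\ge1/2$, write $wz_i=z_i-(1-w)z_i$ and use Cauchy–Schwarz. Otherwise the ratio is at most $2\,\mathbb E_0[z_i^2|\mathcal D]$, while $\mathbb E_0[(1-w)^2|\mathcal D]\ge1/4$.

We have $|1-w|\le2|\log\Lambda|+\mathbf 1_{\mathcal E^c}$, so $(\mathbb E_0(1-w)^4)^{1/2}\le C(a+n^{-3})$. Another application of Cauchy–Schwarz yields
$$g_i\le4h_i+Ca(a+n^{-3}),\qquad h_i:=\mathbb E_0\big[\mathbb E_0[z_i|\mathcal D]^2\big].\tag{13}$$

*Step 3: what is known about $\theta$.* Let $\bar\theta=\mathbb E[\theta|\mathcal F]$. Under $\mathbb P_0$, the vector $\theta$ is independent of $(x_i,y_i)$ given $\mathcal F$. Hence $\mathbb E_0[z_i|\mathcal D]=\mathbb E_0[\langle x_i,\bar\theta\rangle|\mathcal D]$, and
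$$h_i=\mathbb E_0\big[\|\bar\theta\|^2-\mathrm{Var}_0(\langle x_i,\bar\theta\rangle\mid\mathcal D)\big].\tag{14}$$

Let $Y=\frac mn\sum_{j\ne i}x_jx_j^\top$. Given $(x_j)_{j\ne i}$, the vector $\bar\theta$ is centered Gaussian with covariance
$$\tfrac mnY(Y+1)^{-1}\preceq\tfrac mn\min\{1,\|Y\|\}\,\mathrm{Id}.$$
The assumptions imply $k\le n$, so $\mathbb E\|Y\|^2\le Cm^2$. It follows that
$$(\mathbb E\|\bar\theta\|^4)^{1/2}\le Cam',\qquad\mathbb E\max_{j\ne i}\langle x_j,\bar\theta\rangle^2\le Cam'\log n.\tag{15}$$

*Step 4: what is known about $x_i$.* Let $\Pi$ be the orthogonal projector onto the span of $\{x_j:j\in J_i\}$. Under $\mathbb P_0$ and given $(\mathcal F,y_i)$, the vector $x_i$ is uniform on its sphere. It is observed only through adaptively chosen linear measurements. By induction on these measurements, $x_i-\Pi x_i$ is uniform on a sphere of $\ker\Pi$ given $\mathcal D$. When $|J_i|\le r$, this gives
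$$\mathrm{Var}_0(\langle x_i,\bar\theta\rangle\mid\mathcal D)\ge\Big(1-\frac{\|\Pi x_i\|^2}k\Big)\big(\|\bar\theta\|^2-\|\Pi\bar\theta\|^2\big).\tag{16}$$

Let $\mathcal E'$ be the event that every set of $r$ rows of $X$ has smallest singular value at least $\sqrt k/4$. It is vacuous if $r=0$. Otherwise $k\ge(\log n)/c_1$, and we write $x_j=\sqrt k\,\xi_j/\|\xi_j\|$ with standard Gaussian $\xi_j$. Except with probability $2n^re^{-k/32}+2ne^{-k/2}\le n^{-2}$, all $\|\xi_j\|$ are at most $2\sqrt k$ and every $r$ of the $\xi_j$ have smallest singular value at least $\sqrt k/2$. So $\mathbb P(\mathcal E'^c)\le n^{-2}$.

On $\mathcal G_i=\mathcal E\cap\mathcal E'\cap\{|J_i|\le r\}$, every vector $v$ satisfies
$$\|\Pi v\|^2\le\frac{16r}k\max_{j\ne i}\langle x_j,v\rangle^2 .$$
In particular $\|\Pi x_i\|^2\le256\,r\log n$. Combining (14), (15) and (16), with Cauchy–Schwarz on the complement of $\mathcal G_i$, gives
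$$h_i\le Cam'\big(c_1+\mathbb P_0(\mathcal G_i^c)^{1/2}\big).$$

Finally, $\mathbb P_0(\mathcal G_i^c)\le\mathbb P(|J_i|>r)+\sqrt a+2n^{-2}$. Average over $i$ and use (12) and (13). Choosing first $c_1$ and then $c_0$ small enough makes the average gain at most $am'/8$. ∎

### B.2 Proof of Theorem 2

We first record three properties of the instance (11). Let $H=K(K+n\lambda)^{-1}$.

*Degrees of freedom.* With $e_i$ the $i$-th basis vector,
$$H_{ii}=\min_v\ \|v\|^2+(e_i-v)^\top K(e_i-v)/(n\lambda).$$
Taking $v=\mathbf 1/n$ gives
$$d(\lambda)\le1+4k\mu/\lambda.\tag{17}$$

*Error of ridge regression.* Suppose $\mu=m\lambda$. Given $X$, the covariance of $z$ is at most $K/(n\lambda)$. Therefore
$$n\,\mathbb E_\theta\,\mathrm{risk}(K)\le\operatorname{tr}H(\mathrm{Id}-H)+\operatorname{tr}H^2=\operatorname{tr}H\le1+\frac{km}{1+m}.\tag{18}$$
For the last step, the rank-one term adds at most one to $\operatorname{tr}H$. The matrix $\mu XX^\top/(n\lambda)$ has rank at most $k$ and trace $km$, and $x\mapsto x/(1+x)$ is concave.

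*Choice of the offset.* Suppose $\mu k\le R^2/2$. Every $\kappa\in[0,R^2/2]$ then gives $K_{ii}\le R^2$. A map $Q$ has fewer than $2^b$ jumps, so it is non-constant on $[\kappa-\Delta,\kappa+\Delta]$ for a set of $\kappa$ of measure at most $2^{b+1}\Delta$. By averaging, some $\kappa\in[0,R^2/2]$ has
$$\pi\le\min\{1,\ 2^{b+2}\Delta/R^2\}.\tag{19}$$

Now take $m=4\delta$, $\mu=m\lambda$, $k=\lfloor(d-1)/(4m)\rfloor$, and $\kappa$ as in (19). The assumptions of the theorem give
$$d/8\le km\le d/4,\qquad\mu k\le R^2/4,\qquad m\ge1/n,\qquad a\le c_0m'.$$
By (17), every realization has $d(\lambda)\le d$.

Suppose that $\pi p\le c_0k/\log n$. Average (7) over the instance, and apply Lemma 6 and (18):
$$km\Big(1-\frac\delta2\Big)\le(1+\delta)\Big(1+\frac{km}{1+4\delta}\Big)+1\le km\Big(1-\frac{3\delta}5\Big)+3 .$$
This forces $km\delta\le30$, which contradicts $d\ge C/\delta$. Hence $\pi p>c_0k/\log n$, and (19) gives
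$$p\ge\frac{c_0k}{\log n}\max\Big\{1,\ \frac{2^{-b}R^2}{16\,\mu\sqrt{k\log n}}\Big\}.$$
Substituting $k\asymp d/\delta$ and $\mu=4\delta\lambda$ proves the theorem. ∎

### B.3 Proof of Proposition 3

**Sufficiency.** Use a single batch of the stated size. Let $M$ be the rounded columns themselves, and take $\gamma=\gamma_*$. The operator norm conditions of Lemma 5 follow from the Frobenius norm in case (a), and from (T2) in case (b). Section A.4 then applies.

**Necessity.** Use (11) with $k=1$, $m=16$ and $\mu=16\lambda$. By (17), $d(\lambda)\le65$. By (7) and (18), an accurate algorithm has $\mathbb E\|\hat z-z\|^2\le5$. The conclusion of Lemma 6 gives at least $14$, so it suffices to establish that conclusion.

In case (a), $\Delta=\mu$ and (19) gives $\pi<1$. The scheme is deterministic, so $\pi=0$ and Lemma 6 applies for every $p$.

In case (b), take $\kappa=0$, which is midway between two grid points of (1). An off-diagonal evaluation in row or column $i$, multiplied by $2x_j/u$, is a random sign with mean $\eta x_i$, where $\eta=2\mu/u\le1/2$. Generate these signs in advance as a sequence $\zeta_1,\zeta_2,\dots$, independent given $x_i$. Put $r=\lfloor c_1/\eta^2\rfloor$.

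Let $\mathcal F$ be as in Lemma 6, but containing only the random numbers of the other evaluations. Let $\mathcal D$ be generated by $\mathcal F$, $y_i$, the answers received, and $\zeta_1,\dots,\zeta_r$. Steps 2 and 3 hold as written, with $\hat z'=\hat z$.

On the event that at most $r$ signs are used,
$$\mathbb E_0[x_i|\mathcal D]=\tanh\Big(\operatorname{artanh}(\eta)\sum_{l\le r}\zeta_l\Big).$$
The right-hand side is independent of $\bar\theta$, and its second moment is at most $C\eta^2(r+r^2\eta^2)\le Cc_1$. On average over $i$, more than $r$ signs are used with probability at most $2p/(r+1)$. If $p\le c_0/\eta^2$, the proof ends as in Step 4. ∎

## Appendix C. Proof of Corollary 4

Constants may now depend on $s$, $A_0$ and $\beta$ or $\rho$. Let $j_0=n^{1/(2s+1)}$.

**Upper bound.** Let $j$ be the largest integer with $j\le j_0$ and $\sqrt j/\mu_j\le2^bn/\log^2n$. For large $n$, Theorem 1 applies with $\lambda=\mu_j$, $d=A_0j$, $\delta=1/2$ and $p=n$.

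Condition (8) at index one, together with $\|K\|\le n$, gives $\|z\|^2/n\le C$. By (7) and (8), the error is $O(j^{-2s}+j/n)=O(j^{-2s})$. Solving for $j$ gives the stated rates.

**Instances in the class.** For both sequences there are constants $c_2$ and $C$ such that
$$c_2k\mu_k\le j\mu_j/2\quad(j\le k),\qquad(\mu_j/\mu_k)^2\le C(k/j)^{2s}\quad(j>k).$$
Let $k\le j_0+1$. Use (11) with $\mu=c_2\mu_k$, with $\kappa$ from (19), and with $m$ chosen so that $a=c_3k^{-2s}$. For a large constant $A$, let $\mathcal G$ be the event that $\|\theta\|^2\le Aa$ and that all squared singular values of $[\mathbf 1,X]$ lie in $[n/2,2n]$. Then $\mathbb P(\mathcal G^c)\le3/A^2+o(1)$.

We check that $(K,z)\in\mathcal C$ on $\mathcal G$, if $c_3$ is small enough.

- For $j\le k$, (17) gives $d(\mu_j)\le1+2j$. The bias is at most $\|z\|^2/n\le2Aa\le j^{-2s}$.
- For $j>k$, the matrix $H$ is dominated by the projector onto the columns of $[\mathbf 1,X]$, so $d(\mu_j)\le2(k+1)\le2j$. There is a vector $v$ with $\mathbf 1^\top v=0$, $\mu X^\top v=\theta$ and $\|v\|^2\le2\|\theta\|^2/(n\mu^2)$. Then $z=Kv$, and the bias is at most $n\mu_j^2\|v\|^2\le2Aa\mu_j^2/\mu^2\le j^{-2s}$.

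**Statistical term.** Take $k=\lceil j_0\rceil$ and fix $X$ as in $\mathcal G$. The class then contains all signals in a $k$-dimensional Euclidean ball of squared radius $\asymp k$. Even with $K$ known exactly, the minimax error of this Gaussian mean problem is of order $k/n\asymp n^{-2s/(2s+1)}$.

**Precision term.** Let $k$ be the smallest integer with $\sqrt k/\mu_k\ge2^bn\log^2n$. If $k>j_0$, the statistical term already gives the claim.

Otherwise $m=na/k\ge c_3$, and $a\le c_0m'$ for small $c_3$ and large $n$. By (19), $\pi n\le c_0k/\log n$. Lemma 6 with $p=n$ shows that every algorithm has average error at least $7a/8$.

Project the output onto the ball of squared radius $2Aan$. This does not increase the loss on $\mathcal G$. The contribution of $\mathcal G^c$ to the average error is then at most
$$4Aa\,\mathbb P(\mathcal G^c)+2\sqrt3\,a\,\mathbb P(\mathcal G^c)^{1/2},$$
which is at most $a/4$ for large $A$. Hence $\mathcal R(n,b)\ge5a/8\asymp k^{-2s}$. Here $k\asymp(2^bn\log^2n)^{2/(4\beta+1)}$ for polynomial decay, and $k\asymp b+\log n$ for exponential decay. ∎
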